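\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\rank}{rank}

\title{Minimal Measurement Sets for Delayed Aided Inertial Navigation:\\
A Counting Rule for Generic Vehicle Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inertially navigated vehicle with constant sensor biases and a constant delay has sixteen unknown parameters.
We determine exactly which finite sets of range, bearing, and position measurements identify them, for any number of vehicles that observe one another and, optionally, known anchors.
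The setting is noise-free, with generic motions, generic measurement times, and a separate generic anchor for each anchored measurement.
Without anchors, identifiability is understood up to a common Galilean transformation.
The answer is an integer $\delta^\star$ that depends only on the measurement graph.
The parameters are almost surely locally identifiable if and only if $\delta^\star\le0$, and almost surely globally identifiable if and only if $\delta^\star<0$.
For ranges and bearings, these are tree-packing conditions that can be tested in polynomial time.
For a single vehicle, we also prove that six position fixes at any distinct times determine all sixteen parameters globally, for almost every motion.
\end{abstract}

\section{Introduction}

An inertial measurement unit (IMU) determines the trajectory of a vehicle once several constants are known.
These are the initial orientation, velocity, and position, the gyroscope and accelerometer biases, and the delay between the IMU and the other sensors.
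Aiding measurements have to supply all sixteen numbers.
How many measurements this takes, and of which kinds, sets the smallest window on which an estimator can work without prior information.

Kelly~\cite{Kelly} posed this question and formulated it on the special Galilean group.
That report argues that two full-state or three pose measurements generically give local identifiability.
For position aiding, it shows that six fixes are necessary, without proving that they suffice.
Later papers develop the associated symmetries~\cite{KKG} and use the same necessary counts to design a sliding window filter~\cite{KellySWF}.
These analyses are local and concern one vehicle.
They do not exclude a distant second solution with a different delay.

When several vehicles observe one another, the arrangement of the measurements matters as well as their number.
Rigidity theory treats this issue for static networks~\cite{Aspnes}, including networks with clock errors~\cite{Wen,Cros}.
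Vehicles with perfect, synchronized odometry behave as Euclidean rigid bodies, and seven generic ranges determine the relative pose of two of them~\cite{Trawny,Jiang}.
For Euclidean bodies joined by bars, Tay~\cite{Tay} and Whiteley~\cite{Whiteley} characterized rigidity, and Connelly, Jord\'an, and Whiteley~\cite{CJW} characterized global rigidity.
Bodies joined by pins, which correspond to position measurements, are harder.
A partition count for them was conjectured by Jackson, Jord\'an, and Tanigawa; see~\cite{JJV} for its cofactor version and~\cite{Graver} for the recent characterization of three-dimensional rigidity.
These models do not include Galilean boosts, IMU biases, or a delay that slides the measurements along the trajectory.

In this report, we solve the minimal-measurement problem for range, bearing, and position aiding, both locally and globally, for any number of vehicles.
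We work without noise and with generic motions, times, and anchors (Assumption~\ref{ass:generic}).
Our main result, Theorem~\ref{thm:main}, compares unknowns with equations for every way of grouping the vehicles.
One correction is needed: between two groups, each position measurement after the second counts as two equations instead of three.
Almost sure local identifiability holds exactly when no grouping has too few equations.
Almost sure global identifiability holds exactly when every nontrivial grouping has one to spare.

Several ideas in the proof come from rigidity theory.
The link between redundancy and uniqueness, and the parity argument for a second solution, go back to Hendrickson~\cite{Hendrickson}.
The passage from finite to infinitesimal motions by averaging is classical.
We also recall, from work on the Euclidean pin problem for which we cannot give a precise reference, the plan of grouping bodies with equal motion and bounding a rank drop by deleting vertices.
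We claim no novelty for that plan, and we prove all the bounds that we use.

Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:model} gives the model and the main theorem.
Section~\ref{sec:algebra} treats known delays and biases, where the problem is algebraic.
Section~\ref{sec:full} restores the unknown delays and biases and proves the theorem.
Section~\ref{sec:minimal} derives explicit minimal measurement sets, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $\Id$ for the $3\times3$ identity, $\phi^\wedge$ for the matrix of $p\mapsto\phi\times p$, and $x_+=\max(x,0)$.

\subsection{Dimension and Sparsity}

For a countable field $K\subset\R$ and a real tuple $x$, let $\td(x/K)$ be the transcendence degree of $K(x)$ over $K$.
It is additive in towers of fields.
A semialgebraic set defined over $K$ is a finite union of analytic manifolds, and its dimension is the largest value of $\td(x/K)$ at its points~\cite{BCR}.

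A loopless multigraph is \emph{sparse} if every nonempty vertex set $X$ spans at most $3(|X|-1)$ edges.
Equivalently, it is a union of three forests~\cite{NW}.
A set attaining the bound is \emph{tight}.
Single vertices are tight, and counting edges shows that intersecting tight sets have a tight union.
The maximal tight sets therefore partition the vertices.
An edge can be added without destroying sparsity exactly when its ends lie in different maximal tight sets.

\subsection{Generic Inputs}

We express genericity by a Gaussian measure with full support on a separable Banach space $\mathcal B$.
Its Cameron--Martin space is dense, and its conditional laws on the translates of a finite-dimensional Cameron--Martin subspace have densities~\cite{Bogachev}.
Let $\mathcal H^k$ denote Hausdorff measure.
A set is $\mathcal H^0$-null only if it is empty.

\begin{lemma}[Transversality]
\label{lem:trans}
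Let $\mathcal M$ be a manifold of dimension $D$, and let $\Psi$ be a $C^1$ map from an open subset of $\mathcal B\times\mathcal M$ to $\R^m$.
Let $Z_u$ be the set of $p$ for which $\Psi(u,p)=0$ and $\partial_u\Psi(u,p)$ is onto.
If $k\ge0$ is an integer with $k>D-m$, then $\mathcal H^k(Z_u)=0$ for almost every $u$.
\end{lemma}

\begin{proof}
Near each such $(u,p)$, the derivative $\partial_u\Psi$ is invertible on a fixed $m$-dimensional Cameron--Martin subspace $L$.
Countably many of these neighbourhoods suffice.
On a translate of $L$, the zero set is locally a graph $\lambda=f(p)$, with $\lambda\in L$ and $f$ Lipschitz.
Eilenberg's inequality~\cite[2.10.25]{Federer} bounds the upper integral of $\mathcal H^k(f^{-1}(\lambda))$ over $L$ by a constant times $\mathcal H^{k+m}(\mathcal M)=0$.
Now apply Fubini's theorem.\footnote{The events here and in Proposition~\ref{prop:upper} are Borel.
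The solution sets are countable unions of closed sets with compact parameter range, and the Hausdorff content of the sections of such a set is upper semicontinuous.}
\end{proof}

We use two consequences.
First, a $C^1$ submersion $\mathcal B\to\R^m$ almost surely avoids the zero set of a given nonzero polynomial, since that set is a finite union of manifolds of dimension below $m$.
Second, a nonzero real-analytic function on $\mathcal B$ is almost surely nonzero.
Indeed, each of its zeros is a regular zero of the function or of one of its iterated derivatives along a countable dense set of directions.

\section{Aided Navigation in a Network}
\label{sec:model}

\subsection{The Delayed Measurement Model}

The node set $V$, with $|V|\ge2$, consists of $N$ vehicles and possibly one \emph{ground} node.
Aiding measurements are stamped on a common clock $t\in[0,T]$, and $\tau_u$ is a known upper bound on the delays.
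Vehicle $i$ has a known IMU \emph{record} $(\omega_{m,i},a_{m,i})\in C^1([-\tau_u,T],\R^6)$ and an unknown \emph{calibration}
\[
\theta_i=(\tau_i,b_{\omega,i},b_{a,i})\in(0,\tau_u)\times\R^6 .
\]
Its orientation $C_i\in\mathrm{SO}(3)$ and position $r_i\in\R^3$ satisfy
\begin{equation}
\label{eq:kin}
\dot C_i(t)=C_i(t)\bigl(\omega_{m,i}(t-\tau_i)-b_{\omega,i}\bigr)^\wedge,
\qquad
\ddot r_i(t)=C_i(t)\bigl(a_{m,i}(t-\tau_i)-b_{a,i}\bigr)+g,
\end{equation}
where $g$ is known and the initial condition $(C_i(0),\dot r_i(0),r_i(0))$ is unknown.
This is the model of~\cite{Kelly}, with the initial condition referred to the aiding clock, which is only a change of coordinates.
The ground has orientation $\Id$.
In each measurement involving it, its position is a known \emph{anchor} point.

A measurement $e$ has an observer $i$, a target $j\ne i$, and a time $t_e\in(\tau_u,T)$.
Put
\[
x_e=r_i(t_e),\qquad z_e=r_j(t_e),\qquad q_e=C_i(t_e)^\T(z_e-x_e).
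\]
The measurement returns $h_e(q_e)$, which is the \emph{range} $\|q_e\|$, the \emph{bearing} $q_e/\|q_e\|$, or the \emph{position} $q_e$.
Its \emph{weight} $m_e$ is $1$, $2$, or $3$, respectively.
A GNSS position fix is a position measurement whose observer is the ground.

\begin{assumption}[Genericity]
\label{ass:generic}
The true parameters are fixed and arbitrary.
The finitely many times $t_e$ are algebraically independent over $\Q$, as they are for almost every schedule.
The records and the anchors, one anchor for each measurement involving the ground, are independent Gaussian random elements with full support.
\end{assumption}

The randomness selects the motion and does not represent sensor noise.
For example, each record may be any nominal record plus an arbitrarily small multiple of a full-support Gaussian perturbation.

\subsection{Gravity and the Galilean Symmetry}

Subtracting $\frac12t^2g$ from all positions, including the anchors, changes no measurement.
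We therefore take $g=0$.
Let $G$ be the nine-dimensional isochronous subgroup of $\mathrm{SGal}(3)$.
An element $\Gamma=(R,v,d)\in G$ acts at time $t$ by
\[
\Gamma_t(p)=Rp+tv+d,
\]
and sends a trajectory $(C(t),r(t))$ to $(RC(t),\Gamma_t(r(t)))$.
For a fixed record and calibration, this action is simply transitive on the solutions of~\eqref{eq:kin}.

Moving all nodes by the same $\Gamma$ preserves every measurement.
To treat the anchored and unanchored cases together, we let the ground move by an unknown element of $G$ too, and identify parameter tuples that differ by a common $\Gamma$.
When there is a ground node, this is the same as holding it fixed.
The resulting parameter space has dimension $9(|V|-1)+7N$.

\begin{definition}[Identifiability]
A \emph{solution} is a point of the parameter space that reproduces all the measurements from the given records.
The true parameters are \emph{locally identifiable} if they are an isolated solution, and \emph{globally identifiable} if they are the only solution.
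\end{definition}

\subsection{The Counting Rule}

\begin{definition}[Splits and deficits]
A \emph{split} $\Sigma=(S,P)$ consists of a set $S$ of vehicles and a partition $P$ of $V\setminus S$ into \emph{blocks}.
The partition is empty if $S=V$.
A measurement is \emph{crossing} unless both its nodes lie in one block.
Let $m(\Sigma)$ be the total weight of the crossing measurements, and let $k_{AB}$ be the number of position measurements between blocks $A$ and $B$.
Define
\[
D(\Sigma)=16|S|+9(|P|-1),\qquad
c(\Sigma)=m(\Sigma)-\sum_{\{A,B\}\subseteq P}(k_{AB}-2)_+ ,
\]
where the sum is over pairs of distinct blocks.
The \emph{deficit} is $\delta(\Sigma)=D(\Sigma)-c(\Sigma)$.
The \emph{trivial} split $(\emptyset,\{V\})$ has deficit zero.
Let $\delta^\star$ be the largest deficit of a nontrivial split.
\end{definition}

A split describes one way for a solution to be wrong.
The vehicles in $S$ have wrong calibrations, while each block is correctly calibrated and displaced as a whole.

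\begin{theorem}[Counting rule]
\label{thm:main}
Under Assumption~\ref{ass:generic}, the following hold.
\begin{enumerate}
\item[(i)] Almost surely, the measurement Jacobian at the true parameters has nullity $(\delta^\star)_+$, and the nearby solutions form a $C^1$ manifold of that dimension.
\item[(ii)] If $\delta^\star<0$, the true parameters are almost surely globally identifiable.
\item[(iii)] If $\delta^\star=0$, there is a second solution with positive probability.
\end{enumerate}
Thus local identifiability holds almost surely if and only if $\delta^\star\le0$, and global identifiability holds almost surely if and only if $\delta^\star<0$.
\end{theorem}

The correction in $c(\Sigma)$ has a simple origin.
An element $\Gamma$ fixes $z_e$ at time $t_e$ when $(R-\Id)z_e+t_ev+d=0$.
For three distinct times, let $a$ be the second divided difference of $z_1,z_2,z_3$, a mean acceleration.
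Taking the divided difference of the equations shows that
\begin{equation}
\label{eq:three}
\Gamma\text{ fixes all three points}
\iff
\Gamma\text{ fixes the first two and }Ra=a .
\end{equation}
Since $Ra$ lies on a sphere, these are eight equations.
Rotation about $a$ remains free.
Hence two teams joined only by three position measurements are not locally identifiable, however many measurements are made within each team.

\section{Known Calibration: An Analysis on the Galilean Group}
\label{sec:algebra}

We first study blocks that move rigidly.
The difficulty is that special relative displacements satisfy position measurements more easily than typical ones do.
We must show that such displacements are correspondingly rare, even when many occur together.
We do this for points, then for infinitesimal motions, and finally for elements of $G$.

\subsection{A Rank Inequality}

For a multigraph $H$ with a point $\phi_u\in\R^3$ at each vertex, let $M(H)$ be the matrix of the equations
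\[
(\phi_u-\phi_v)\cdot(\rho_u-\rho_v)=0,\qquad uv\in H,
\]
in the unknowns $\rho_u\in\R^3$.
Write $|H|$ for the number of edges.

\begin{lemma}
\label{lem:points}
Let $H$ be sparse, with $n$ vertices carrying distinct points.
Suppose that whenever $u$ and $v$ are joined by three edges, $\phi_u-\phi_v$ is orthogonal to a nonzero vector in $K^3$.
Then
\[
\td(\phi/K)\le3n+2\rank M(H)-|H| .
\]
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear.
Choose a vertex $v$ of degree at most five.
Let $K'=K(\phi_u:u\ne v)$ and $\kappa=3-\td(\phi_v/K')$.
Let $s$ be the dimension of the span of the vectors $\phi_v-\phi_u$ over the neighbours $u$.
Then
\[
\Delta=\rank M(H)-\rank M(H-v)\ge s .
\]
If $\kappa+2\Delta\ge\deg v$, the claim follows from the claim for $H-v$.
Assume therefore that $\kappa+2\Delta<\deg v$.

A triple edge at $v$ forces $\kappa\ge1$, so $v$ must have at least two neighbours.
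If $s=1$, then $\phi_v$ lies on the line through two of them, and $\kappa\ge2$.
The only possibilities are thus
\[
\deg v=5,\qquad \Delta=s,\qquad (s,\kappa)\in\{(1,2),(2,0)\}.
\]
In both cases the neighbours are collinear.
For $s=2$, this is because $\phi_v$ would otherwise lie in their plane, giving $\kappa\ge1$.
Write $\phi_u=\phi_0+\sigma_u\ell$ for the neighbours.
The equality $\Delta=s$ means that every $\rho\in\ker M(H-v)$ extends to an element of $\ker M(H)$.

We claim that, for each such $\rho$, the number $\ell\cdot\rho_u$ is the same for all neighbours $u$.
If $s=1$, it equals $\ell\cdot\rho_v$.
If $(s,\kappa)=(2,0)$, there is no triple edge at $v$, so there are at least three neighbours.
For any three, choose nonzero $\lambda_u\in K'$ with $\sum\lambda_u=0$ and $\sum\lambda_u\phi_u=0$.
Combining their equations eliminates $\rho_v$ and gives
\[
\phi_v\cdot\sum\lambda_u\rho_u=\sum\lambda_u\,\phi_u\cdot\rho_u .
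\]
The kernel of $M(H-v)$ is spanned by vectors with entries in $K'$.
For these vectors, $\kappa=0$ forces both sums to vanish.
Hence $(\lambda_u\,\ell\cdot\rho_u)_u$ is orthogonal to $(1,1,1)$ and to $(\sigma_u)_u$.
It is therefore a multiple of $(\lambda_u)_u$, which proves the claim.

Consequently, adding an edge $xy$ between neighbours of $v$ does not increase $\rank M(H-v)$.
Since $\kappa+2\Delta=4=\deg v-1$, it suffices to choose $xy$ so that $H-v+xy$ satisfies the hypotheses.
The neighbours do not all lie in one tight set of $H-v$, because $\deg v>3$.

If there are exactly two neighbours $x,y$, then $v$ has a triple edge and $s=1$.
So $\phi_x-\phi_y$ is orthogonal to a nonzero vector in $K^3$, and $xy$ may be added.

If there are at least three, we take two that lie in different maximal tight sets and are joined by at most one edge.
Suppose there were no such pair.
If the neighbours met three maximal tight sets, at least six edges would join those sets, making their union tight.
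If they met exactly two, at least four edges would join those two, violating sparsity.
Both are impossible.
\end{proof}

\subsection{The Lie Algebra}

A \emph{twist} $\xi=(\phi,\nu,\rho)\in\R^9$ is an element of the Lie algebra of $G$.
Its velocity field at time $t$ is $p\mapsto\phi\times p+t\nu+\rho$.
Call two twists \emph{isotropic} if their difference satisfies $\phi\cdot\nu=\phi\cdot\rho=0$.

\begin{lemma}
\label{lem:twists}
Let $\xi_1,\dots,\xi_n$ be distinct twists.
Let $I$ be a sparse multigraph of isotropic pairs, with at most two edges per pair.
Let $F$ be a loopless multigraph whose edges $f=uv$ carry algebraically independent times $t_f$ and satisfy
\begin{equation}
\label{eq:flash}
\phi_u=\phi_v,\qquad \rho_u+t_f\nu_u=\rho_v+t_f\nu_v .
\end{equation}
With $K_0=\Q(t_f:f\in F)$, we have $\td(\xi/K_0)\le9n-3|F|-|I|$.
\end{lemma}

\begin{proof}
\emph{Step 1: The second equations in~\eqref{eq:flash} have rank $3|F|$.}
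Let $D_f$ be the signed incidence row of $f$.
If the rows $(D_f,t_fD_f)$ were dependent, there would be $\lambda_f\in K_0$, with some $\lambda_e\ne0$, such that $\sum\lambda_fD_f=\sum\lambda_ft_fD_f=0$.
Apply the derivation $\partial/\partial t_e$ of $K_0$, denoted by a prime.
This gives $\sum\lambda_f'D_f=0$ and $\sum\lambda_f't_fD_f=-\lambda_eD_e$.
Hence
\[
0=\sum_f\lambda_f'\,(D_f\rho+t_fD_f\nu)=-\lambda_eD_e\nu .
\]
By~\eqref{eq:flash}, the twists at the ends of $e$ would then be equal, a contradiction.

\emph{Step 2: Contract equal rotations.}
Group the vertices into $q$ classes according to the value of $\phi$, and choose a representative of each class.
Let the \emph{offset} $o_u\in\R^6$ be $(\nu_u,\rho_u)$ minus the corresponding value at its representative.
By Step~1, the offsets in class $A$ lie in a linear space $W_A$ defined over $K_0$, with
\[
\sum_A\dim W_A=6(n-q)-3|F| .
\]
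Write $I$ as a union of three forests and contract each class to a vertex.
Deleting at most $n-q$ edges from each forest makes it a forest again.
We obtain a sparse multigraph $I_1$ on the classes, with $|I_1|\ge|I|-3(n-q)$.

\emph{Step 3: Account for triple edges.}
Give an edge $uv$ of $I_1$, with $u\in A$ and $v\in B$, the offset $o_u-o_v$.
Call a triple of parallel edges \emph{flat} if its three offsets are equal, and let $\pi$ be the number of flat triples.
By sparsity, the pairs of classes joined by triples form a forest.

A flat triple contains edges $uv$ and $u'v'$ with $(u,v)\ne(u',v')$.
Then $o_u-o_{u'}=o_v-o_{v'}$, and this vector is nonzero because the twists are distinct.
Select one of its nonzero coordinates.
This gives a rational linear equation on $\bigoplus W_A$, satisfied by our offsets.
These $\pi$ equations are independent.
Indeed, if the offsets of each class $A$ are rescaled by $\lambda_A$, they become the equations $\lambda_A=\lambda_B$ along a forest.
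Therefore
\[
\td(o/K_0)\le6(n-q)-3|F|-\pi .
\]

\emph{Step 4: Apply Lemma~\ref{lem:points}.}
Delete one edge from each flat triple to get $I_2$, and put $K=K_0(o)$.
A remaining triple between $A$ and $B$ has two different offsets.
Subtracting their isotropy equations shows that $\phi_A-\phi_B$ is orthogonal to a nonzero vector in $K^3$.
Thus $\td(\phi/K)\le3q+2\rank M(I_2)-|I_2|$.

Over $K(\phi)$, the values of $\nu$ at the representatives solve an inhomogeneous linear system with matrix $M(I_2)$, and so do the values of $\rho$.
Together they add at most $6q-2\rank M(I_2)$.
Summing the three bounds and using $|I_2|\ge|I|-3(n-q)-\pi$ proves the lemma.
\end{proof}

\subsection{Finite Displacements}

Fix a split $\Sigma=(S,P)$ with $n=|P|\ge1$.
Let $E_P$ be the set of measurements between different blocks, with total weight $m(E_P)$.
Let $m(S)$ be the total weight of the measurements involving $S$.
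In this subsection, assume that the $7|E_P|$ coordinates of $(t_e,x_e,z_e)_{e\in E_P}$ are algebraically independent, and let $K$ be the field they generate.

A \emph{placement} assigns an element $\Gamma_A\in G$ to each block, with the identity on the first block, such that
\begin{equation}
\label{eq:place}
h_e(\gamma_ez_e-x_e)=h_e(z_e-x_e),\qquad \gamma_e=(\Gamma_A^{-1}\Gamma_B)_{t_e},
\end{equation}
whenever $e\in E_P$ has its observer in $A$ and its target in $B$.
This says exactly that the displaced trajectories reproduce measurement $e$, since the orientation of the observer cancels.

Call a pair of blocks \emph{hinged} if $\Gamma_A^{-1}\Gamma_B$ has a fixed point at every time.
Call it \emph{isotropic} if it is hinged or $R_A=R_B$.
Let $I_0$ be the multigraph of position measurements between hinged pairs.

\begin{proposition}
\label{prop:place}
Consider a placement whose elements are distinct.
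For every sparse multigraph $I$ of isotropic pairs with at most two edges per pair,
\[
\td(\Gamma/K)\le9(n-1)-m(E_P)+|I_0|-|I| .
\]
\end{proposition}

\begin{proof}
Multiply all the $\Gamma_A$ on the left by one element of $G$ that is generic over $K(\Gamma)$.
The new tuple, still written $\Gamma$, satisfies~\eqref{eq:place}, and its transcendence degree is larger by nine.
Each $R_A+\Id$ is now invertible.
Define twists by the Cayley transform,
\[
\phi_A^\wedge=(R_A-\Id)(R_A+\Id)^{-1},\qquad
\nu_A=(\Id-\phi_A^\wedge)v_A,\qquad
\rho_A=(\Id-\phi_A^\wedge)d_A .
\]
This map has a rational inverse, so the twists are distinct and $\Q(\xi)=\Q(\Gamma)$.
Moreover,
\[
p'=(\Gamma_A)_t(p)\iff p'-p=\phi_A\times(p+p')+t\nu_A+\rho_A .
\]
If two group elements agree at some point at time $t$, their twists therefore also agree at some point at time $t$.
It follows that isotropic pairs of blocks have isotropic twists.
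It also follows that the set $F$ of measurements for which $\gamma_e$ is the identity satisfies~\eqref{eq:flash}.

For $e\notin F$, we bound the transcendence degree of $(t_e,x_e,z_e)$ over $\Q(\Gamma)$.
The fixed set of the rigid motion $\gamma_e$ is empty or a line.
\begin{itemize}
\item For a range, $\|\gamma_ez-x\|^2-\|z-x\|^2$ is a nonzero polynomial in $(x,z)$.
The degree is at most $6$.
\item For a bearing, either $z_e$ is fixed by $\gamma_e$, or $x_e$ lies on the line through $z_e$ and $\gamma_ez_e$.
The degree is at most $5$.
\item For a position, $z_e$ is fixed, so the degree is at most $5$.
Write $\Gamma_A^{-1}\Gamma_B=(R,v,d)$.
Here $R\ne\Id$, and a fixed point exists at time $t$ exactly when $tv+d$ is orthogonal to the axis of $R$.
Unless the pair is hinged, this determines $t_e$, and the degree is at most $4$.
\end{itemize}
Thus the bound is $7-m_e$, increased by one when $e\in I_0$.

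Now adjoin in turn the times of $F$, the twists, the points of $F$, and the remaining data.
Lemma~\ref{lem:twists} gives
\[
7|E_P|+\td(\Gamma/K)\le|F|+\bigl(9n-3|F|-|I|\bigr)+6|F|+\sum_{e\notin F}(7-m_e)+|I_0| .
\]
Use $m_e\le3$ on $F$, and subtract the nine added at the start.
\end{proof}

\begin{corollary}
\label{cor:place}
For a placement whose elements are distinct, there is a split $\Sigma'$, equal to $\Sigma$ or obtained from it by merging blocks, such that
\[
\td(\Gamma/K)+16|S|-m(S)\le\delta(\Sigma') .
\]
If $\Sigma'$ is trivial and equality holds, then $\delta(\Sigma)=0$.
\end{corollary}

\begin{proof}
Reduce all multiplicities above two in $I_0$ to two, and let $I$ be a maximal sparse subgraph of the result.
Merge each maximal tight set of $I$ into one block.
This gives $\Sigma'$, with $n'$ blocks.

By maximality, the edges of $I_0\setminus I$ between different new blocks were all removed in the first reduction.
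Since $(k-2)_+$ is superadditive, their number is at most the correction term in $c(\Sigma')$.
Let $j$ be the number of other edges of $I_0\setminus I$.
Let $m_{\rm in}$ be the weight of the measurements of $E_P$ that lie within new blocks.
Proposition~\ref{prop:place} yields
\[
\td(\Gamma/K)+16|S|-m(S)\le\delta(\Sigma')+\bigl[9(n-n')-m_{\rm in}+j\bigr].
\]
The new blocks contain $3(n-n')$ edges of $I$, so $m_{\rm in}\ge9(n-n')+3j$.
The bracket is therefore nonpositive.
If it vanishes and $\Sigma'$ is trivial, then $E_P=I$ and $|I|=3(n-1)$, which gives $\delta(\Sigma)=0$.
\end{proof}

\section{Unknown Delays and Biases}
\label{sec:full}

We now prove Theorem~\ref{thm:main}.
A wrong calibration does not act algebraically on a trajectory.
Instead, we use the fact that it makes the candidate trajectory respond to the record independently of the true one.

\subsection{Separating Two Trajectories}

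Almost surely, no gyroscope record stays in an affine line on any interval.
This is because its values at three distinct rational times have a joint density.
We assume this property from now on.

Fix one vehicle, with measurement times $t_1,\dots,t_k$, and a candidate with calibration $\bar\theta\ne\theta$.
Bars denote candidate quantities.
Call $\bar\theta$ \emph{resonant at $f$} if $\bar b_\omega=b_\omega$ and $\bar\tau-\tau=t_f-t_e$ for some $e\ne f$.
By Assumption~\ref{ass:generic}, there is at most one such $f$.

\begin{lemma}
\label{lem:steer}
To first order, the record can be varied so that the positions $\bar r(t_e)$ change in any prescribed way, except possibly at a resonant index, while all $r(t_e)$, $C(t_e)$, and $\bar C(t_e)$ stay fixed.
\end{lemma}

\begin{proof}
\emph{Case 1: $(\bar\tau,\bar b_\omega)\ne(\tau,b_\omega)$.}
Vary only the accelerometer record, at IMU times $\sigma>0$.
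The orientations do not change, and
\[
\delta r(t_e)=\int_0^{t_e-\tau}(t_e-\tau-\sigma)\,C(\sigma+\tau)\,\delta a_m(\sigma)\,d\sigma ,
\]
with the analogous formula for $\delta\bar r(t_f)$.
We show that these variations are jointly onto, omitting $\delta\bar r$ at a resonant index.
Otherwise there are vectors $\lambda_e,\mu_f$, not all zero, with
\begin{equation}
\label{eq:kinks}
\sum_e(t_e-\tau-\sigma)_+\,C(\sigma+\tau)^\T\lambda_e
+\sum_f(t_f-\bar\tau-\sigma)_+\,\bar C(\sigma+\bar\tau)^\T\mu_f=0
\qquad(\sigma>0).
\end{equation}
Consider the largest breakpoint $t_e-\tau$ or $t_f-\bar\tau$ with a nonzero coefficient.
Just before it, at most one term of each sum survives.
A single term cannot vanish, so two breakpoints coincide.
Since the resonant index was omitted, $\bar b_\omega\ne b_\omega$.

On an interval we then have $w(\sigma)=C(\sigma+\tau)^\T\lambda_e=-\bar C(\sigma+\bar\tau)^\T\mu_f\ne0$.
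Differentiating both expressions gives
\[
\dot w=-(\omega_m-b_\omega)\times w=-(\omega_m-\bar b_\omega)\times w .
\]
So $w$ is parallel to $\bar b_\omega-b_\omega$.
Its length is constant, so $w$ is constant.
Then $\omega_m-b_\omega$ is parallel to $w$ on the interval, which we excluded.

\emph{Case 2: only the accelerometer bias differs.}
Let $\omega$ and $s$ be the true bias-corrected inputs as functions of $t$, and put $\beta=b_a-\bar b_a\ne0$.
For smooth $\varphi$ with compact support in $(0,T)\setminus\{t_1,\dots,t_k\}$, vary the inputs by
\[
\delta\omega=\dot\varphi+\omega\times\varphi,\qquad \delta s=-\varphi\times s .
\]
Then $\delta C=C\varphi^\wedge$ and $\delta\bar C=\bar C\varphi^\wedge$ vanish at the measurement times.
Also $\delta\ddot r=0$, while $\delta\ddot{\bar r}=\bar C(\varphi\times\beta)$.

If $(\mu_e)\ne0$ annihilates all the resulting $(\delta\bar r(t_e))$, then $\sum_e(t_e-t)_+\bar C(t)^\T\mu_e$ is parallel to $\beta$.
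Just before the last $t_e$ with $\mu_e\ne0$, the vector $\bar C^\T\mu_e$ is thus parallel to $\beta$, and hence constant.
This forces $\omega$ to be parallel to $\beta$ there, which is again excluded.
\end{proof}

Taking all $\mu_f=0$ in~\eqref{eq:kinks} shows that, for every gyroscope record, the true positions $r(t_e)$ are an onto affine function of the accelerometer record.
Hence the map from records and anchors to the points $(x_e,z_e)_e$ is a surjective submersion.
Every nonempty open set of these points has positive probability.
By Lemma~\ref{lem:trans}, their coordinates and the times are almost surely algebraically independent.
In particular, all $q_e$ are almost surely nonzero.

\subsection{Global Identifiability}

\begin{proposition}
\label{prop:upper}
Let $\bar\delta=\max(\delta^\star,-1)$.
Almost surely, the solutions other than the true one form an $\mathcal H^{\bar\delta+1}$-null set.
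\end{proposition}

\begin{proof}
Each solution determines a split.
Let $S$ be the set of vehicles whose calibration is wrong.
Every other node follows its true trajectory displaced by some element of $G$, and we group nodes with equal displacements into blocks.
The split is trivial only for the true solution.

Fix a nontrivial split $\Sigma=(S,P)$.
Condition on the anchors and on the records outside $S$.
Consider the candidates with this split that reproduce all measurements not involving $S$.
They form a finite union of manifolds of dimension at most $\bar\delta+m(S)$.
For $P\ne\emptyset$, this follows from Corollary~\ref{cor:place}, since such a candidate is a placement together with sixteen parameters for each vehicle in $S$.
For $P=\emptyset$, the dimension is $D(\Sigma)=\delta(\Sigma)+m(S)$.

Subdivide these manifolds according to which vehicles are resonant, and with which pairs of times.
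Each resonant vehicle lowers the dimension by four, because its delay and gyroscope bias are then fixed.
Discard the measurement at its resonant index, which costs at most three equations.
On each piece, the dimension exceeds the weight of the retained measurements involving $S$ by at most $\bar\delta$.

At a solution, the residuals of these measurements have an onto derivative with respect to the records of $S$.
Indeed, Lemma~\ref{lem:steer} lets us move the candidate position of one endpoint of each measurement freely, and $h_e$ is a submersion at $\bar q_e\ne0$.
Lemma~\ref{lem:trans} now applies, using charts on the sphere for bearings.
There are finitely many splits, so the proposition follows.
\end{proof}

If $\delta^\star<0$, the set in Proposition~\ref{prop:upper} is empty.
This proves Theorem~\ref{thm:main}(ii).

\subsection{Measurement Jacobians and Local Identifiability}
\label{sec:jac}

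For the given times, let $\eta$ be the least nullity of the Jacobian over all records, anchors, and parameter values with all $q_e\ne0$.

This value is attained at the true parameters for suitable records and anchors.
To see this, use the states at a time $t_0\in(0,\tau_u)$ as coordinates in place of the initial conditions.
The nullity then depends only on the anchors and the trajectories after $t_0$.
Any such trajectories can be continued backwards to the true initial conditions, with $C_i$ of class $C^2$ and $r_i$ of class $C^3$.
Equation~\eqref{eq:kin} then defines $C^1$ records that produce them with the true calibrations.

Write the Jacobian rows as $q_e\cdot\delta q_e$, $q_e\times\delta q_e$, or $\delta q_e$, which does not change the kernel.
At fixed parameters, the entries are real-analytic in the records and anchors, by the series solution of~\eqref{eq:kin}.
A minor that is not identically zero is almost surely nonzero.
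Hence the nullity at the true parameters is almost surely $\eta$.
By minimality, it is $\eta$ at all nearby parameters too.
The constant rank theorem shows that the nearby solutions form a $C^1$ manifold of dimension $\eta$.
Proposition~\ref{prop:upper} gives $\eta\le(\delta^\star)_+$.

For the reverse inequality, suppose $\delta^\star\ge0$, and take a nontrivial split $\Sigma$ with $\delta(\Sigma)=\delta^\star$.
For a nonempty set $X$ of blocks, let $c(X)$ be the contribution to $c(\Sigma)$ of the measurements between blocks of $X$.
Merging $X$ gives a split of deficit at least $\delta^\star+c(X)-9(|X|-1)$.
Therefore
\begin{equation}
\label{eq:cap}
c(X)\le9(|X|-1).
\end{equation}
In particular, $k_{AB}\le3$ for all pairs of blocks.

Restrict to parameters for which the calibrations outside $S$ are true and each block is displaced by one element of $G$.
They form a manifold of dimension $D(\Sigma)$, on which the noncrossing measurements are constant.
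Where $k_{AB}=3$, replace the three position measurements by the eight equations in~\eqref{eq:three}.
The vector $a$ there is almost surely nonzero, and the replacement changes neither the solutions nor the linearized kernel.
We call the result the \emph{reduced system}.
It has $c(\Sigma)$ equations in $D(\Sigma)$ unknowns, so $\eta\ge\delta^\star$.
This proves Theorem~\ref{thm:main}(i).

\subsection{Second Solutions}

It remains to prove Theorem~\ref{thm:main}(iii).
Let $\delta^\star=0$, and choose a nontrivial split $\Sigma=(S,P)$ of deficit zero with the fewest blocks.
Put $n=|P|$.
The reduced system $\Psi=0$ is square, and by part~(i) its Jacobian $J$ at the true solution is almost surely invertible.
Fix records and anchors for which this holds and the points are algebraically independent together with the times.
In the four cases below, we find a second solution either on a nonempty open set of data or almost surely.

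\subsubsection{A Split With Free Calibrations}

Suppose $i\in S$.
Use local coordinates $p$ centred at the true solution, one of which is $p_\tau=\bar\tau_i-\tau_i$.
For a measurement $e$ involving $i$ and a vector $y\in\R^3$, let $w(e,y)$ be the derivative of $\Psi$ when $\bar r_i(t_e)$ alone is displaced along $y$.
The $p_\tau$ column of $J$ is a sum of such vectors.
We can therefore choose $w=w(e,y)$ with $(J^{-1}w)_\tau=1$.

Take a smooth, compactly supported $\psi$ with $\psi(0)=0$ and $\psi=-1$ near $-1$.
Add
\[
\epsilon^{-1}\psi''\bigl((t-t_e)/\epsilon\bigr)\,C_i(t)^\T y
\]
to $a_{m,i}(t-\tau_i)$.
The true position changes by $\epsilon\psi((t-t_e)/\epsilon)y$, so no true measurement changes for small $\epsilon>0$.
For the candidate with coordinates $\epsilon p$, where $p$ is bounded, the acceleration changes by
\[
\epsilon^{-1}\psi''\bigl((t-t_e)/\epsilon-p_\tau\bigr)\,B(t)y,
\qquad B(t)=\bar C_i(t)\,C_i(t-\epsilon p_\tau)^\T .
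\]
Both factors of $B$ are driven by the same gyroscope reading, with biases differing by $O(\epsilon)$.
Hence $B=\Id+O(\epsilon)$ and $\dot B=O(\epsilon)$.
On the support of the pulse, $B$ is constant up to $O(\epsilon^2)$.
Integrating twice, the candidate position changes by $\epsilon\psi((t-t_e)/\epsilon-p_\tau)y+O(\epsilon^2)$.

The new residual thus satisfies
\[
\epsilon^{-1}\Psi_\epsilon(\epsilon p)\longrightarrow Jp+\psi(-p_\tau)\,w
\]
uniformly on compact sets.
Near $p=J^{-1}w$, the limit is the invertible affine map $Jp-w$.
By the Brouwer degree, its zero persists for small $\epsilon$, and then for all nearby records and anchors.
This zero is a solution with a wrong delay.

\subsubsection{A Crossing Range}

From now on $S=\emptyset$, so the solutions of the reduced system depend only on the times and the points $(x_e,z_e)$.
It suffices to find points for which a second solution has an invertible Jacobian, since that solution persists nearby.

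Suppose some crossing measurement $e$ is a range.
Without it, the solutions near the true one form a regular curve.
Let $\gamma_\sigma$ be the value of $\gamma_e$ along this curve, with $\gamma_0$ the identity.
Since $J$ is invertible, $\sigma\mapsto\gamma_\sigma z_e$ is an immersion near zero.
Choose a small $\sigma\ne0$, and let $z'=\gamma_\sigma z_e\ne z_e$.
Move $x_e$ to a point of the plane bisecting $z_e$ and $z'$ for which $(z'-x_e)\cdot\partial_\sigma\gamma_\sigma z_e\ne0$.
This is possible because the vectors from that plane to $z'$ span $\R^3$.
Then $\sigma$ is the required solution.

\subsubsection{A Crossing Bearing}

Suppose instead that $e$ is a bearing between blocks $A$ and $B$.
Without it, the nearby solutions form a regular analytic surface, parameterized by $\sigma$ in a small disc.
Define $\gamma_\sigma$ as before.
We claim that
\begin{equation}
\label{eq:chord}
\det\bigl(\partial_1\gamma_\sigma z,\ \partial_2\gamma_\sigma z,\ \gamma_\sigma z-z\bigr)\ne0
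\quad\text{for some }\sigma\text{ and }z .
\end{equation}
Given this, move $z_e$ to $z$, and put $x_e$ on the line through $z$ and $\gamma_\sigma z$, outside the segment between them.
The two bearings agree.
By~\eqref{eq:chord}, the line is transverse to the surface traced by $\gamma_\sigma z$, so the Jacobian at $\sigma$ is invertible.

Assume that~\eqref{eq:chord} fails.
Let $\phi_k\times z+\rho_k$, for $k=1,2$, be the velocity fields $\partial_k\gamma_\sigma z$ at $\sigma=0$, and let $w(z)$ be their cross product.
Invertibility of $J$ gives $w(z_e)\ne0$.
When $w(z)\ne0$, the surface traced by $\gamma_\sigma z$ is locally the graph of a function $f$ over its tangent plane at $z$.
All its tangent planes contain $z$, so $p\cdot\nabla f(p)=f(p)$.
Since $f(p)=o(\|p\|)$, we get $f=0$.
By analyticity,
\begin{equation}
\label{eq:planar}
(\gamma_\sigma z-z)\cdot w(z)=0\qquad\text{for all }\sigma\text{ and }z .
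\end{equation}

\paragraph{Step 1: The rotations are degenerate.}
Let $R$ be the rotation of $\gamma_\sigma$.
The cubic part of~\eqref{eq:planar} is $\det(\phi_1,\phi_2,z)\;z\cdot(R-\Id)z$.
If $\phi_1$ and $\phi_2$ were independent, this would force $R=\Id$ for all $\sigma$, which is absurd.
After a linear change of $\sigma$, we may assume $\phi_2=0$, and then $\rho_2\ne0$.
A nonzero twist without rotation cannot vanish at two different times, so $k_{AB}\le1$.
We now have
\[
w(z)=(\phi_1\cdot\rho_2)z-(z\cdot\rho_2)\phi_1+w_0,\qquad w_0=\rho_1\times\rho_2 .
\]

\paragraph{Step 2: If $R\ne\Id$, then $\gamma_\sigma$ has a fixed point.}
Put the origin on the screw axis, so that $\gamma_\sigma z-z=(R-\Id)z+\kappa a$, with $a$ the unit axis.
We show that $\kappa=0$.

If $\phi_1=0$, then $w=w_0\ne0$.
Equation~\eqref{eq:planar} says that $w_0$ is parallel to $a$ and that $\kappa\,a\cdot w_0=0$.
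So $\kappa=0$.

If $\phi_1\ne0$, its quadratic part gives
\[
(\phi_1\cdot\rho_2)\;z\cdot(R-\Id)z=(z\cdot\rho_2)\;\phi_1\cdot(R-\Id)z .
\]
The form $z\cdot(R-\Id)z$ vanishes only on the axis, whereas the right side vanishes on a plane.
Hence $\phi_1\cdot\rho_2=0$, and then $\phi_1$ is parallel to $a$.
The linear part now reads $(R^\T-\Id)w_0=\kappa(a\cdot\phi_1)\rho_2$.
Since $w_0\cdot\rho_2=0$, taking the inner product with $w_0$ shows that $w_0$ lies on the axis.
The left side vanishes, so $\kappa=0$.

\paragraph{Step 3: The dimension count is violated.}
Let $K$ be the field generated by the data of the other crossing measurements.
Choose a point $\Gamma$ of the surface with $\td(\Gamma/K(t_e))=2$.
Then $\td(\Gamma/K)=2$, and $t_e$ is transcendental over $K(\Gamma)$.
When $R\ne\Id$, having a fixed point is an affine condition on time with coefficients in $K(\Gamma)$.
By Step~2 it holds at $t_e$, so it holds identically.
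Thus the pair $A,B$ is isotropic in either case.

The elements of $\Gamma$ are distinct.
Otherwise, merge blocks with equal elements and apply Corollary~\ref{cor:place} to the network without $e$.
We obtain a split with fewer blocks whose deficit in that network is at least two.
It is nontrivial and has nonnegative deficit in the original network, contrary to the choice of $\Sigma$.

Let $I_1$ be $I_0$ with all multiplicities above two reduced to two, and let $I$ be $I_1$ with one more edge $AB$.
Since $k_{AB}\le1$, its multiplicities are at most two.
A set $X$ of blocks spans at most $c(X)/3$ edges of $I_1$, and strictly fewer if it contains $A$ and $B$, because of the bearing.
By~\eqref{eq:cap}, $I$ is sparse.
Proposition~\ref{prop:place}, applied without $e$, gives
\[
2=\td(\Gamma/K)\le9(n-1)-\bigl(m(\Sigma)-2\bigr)+|I_0|-|I_1|-1\le\delta(\Sigma)+1=1 .
\]
This contradiction proves~\eqref{eq:chord}.

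\subsubsection{Only Crossing Positions}

Suppose finally that all crossing measurements are positions.
Let $\ell$ pairs of blocks have $k_{AB}=3$.
The reduced system consists of $\ell$ conditions $R_A^\T R_Ba_{AB}=a_{AB}$ and, say, $k$ vector equations
\[
(R_A-R_B)z_e+t_e(v_A-v_B)+(d_A-d_B)=0 .
\]
Here $3k+2\ell=9(n-1)$ and $k\ge2\ell$, so $2\ell<3(n-1)$.

The $6(n-1)$ boost and translation coordinates enter through a constant matrix, which is injective because $J$ is invertible.
Projecting onto its cokernel eliminates them.
The solutions become one fibre of a smooth map
\[
\mathrm{SO}(3)^{n-1}\longrightarrow\R^{3(n-1)-2\ell}\times(S^2)^\ell .
\]
The two manifolds have equal dimension.
The source is compact and the target is connected and noncompact, so the map has degree zero modulo two.
The true solution is a regular point of the map, and therefore cannot be the only point of its fibre.
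This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Minimal Measurement Sets}
\label{sec:minimal}

\subsection{One or Two Vehicles}

\begin{corollary}
Under Assumption~\ref{ass:generic}, let $m$ be the total weight of the measurements.
\begin{enumerate}
\item[(i)] One vehicle aided from the ground is almost surely locally identifiable if and only if $m\ge16$, and almost surely globally identifiable if and only if $m\ge17$.
\item[(ii)] For two vehicles with no ground, the corresponding thresholds are $23$ and $24$.
\end{enumerate}
\end{corollary}

\begin{proof}
The splits with $S\ne\emptyset$ have deficit $16-m$ or, when two vehicles are in $S$, deficit $23-m$.
If there are $k$ position measurements, the split into two blocks has deficit $9-m+(k-2)_+$.
This is negative for $m\ge16$, since $k\le m/3$.
\end{proof}

For example, eight generic relative positions determine both delays and all twelve bias components of two vehicles.
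For the position-only problem of~\cite{Kelly}, the times need not be generic, so periodic sampling is allowed.

\begin{theorem}[Six position fixes]
Let one vehicle, whose record is Gaussian with full support, receive $k$ position fixes at any distinct times in $(\tau_u,T)$.
If $k\ge6$, then almost surely its initial condition, delay, and biases are globally identifiable and the Jacobian has rank $16$.
If $k\le5$, they are almost surely not locally identifiable.
\end{theorem}

\begin{proof}
Let $k\ge6$.
A solution with the true calibration is given by an element $(R,v,d)$ that fixes all the measured points.
By~\eqref{eq:three}, $R$ fixes the second divided differences of points $1,2,3$ and of points $2,3,4$.
These are almost surely independent, so $R=\Id$ and then $v=d=0$.

For a wrong calibration, the residuals $\bar r(t_e)-r(t_e)$ have an onto derivative with respect to the record.
If $\bar\tau=\tau$, this is Lemma~\ref{lem:steer}, whose proof then needs only distinct times.
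If $\bar\tau\ne\tau$, an annihilator would satisfy~\eqref{eq:kinks} with $\mu_e=-\lambda_e$.
Its largest breakpoint would carry a single term, which is impossible.
Since $3k>16$, Lemma~\ref{lem:trans} shows that almost surely no such solution exists.

The constant rank argument of Section~\ref{sec:jac} holds for any times.
It shows that the nearby solutions almost surely form a manifold whose dimension is the nullity.
The nullity is therefore zero for $k\ge6$.
For $k\le5$ it is at least $16-3k>0$.
\end{proof}

\subsection{Range and Bearing Networks}

Represent each range by one edge and each bearing by two parallel edges, giving a multigraph $(V,E)$.
Call it \emph{sufficient} if it contains nine edge-disjoint spanning trees and $7N$ further edges that can be assigned to incident vehicles, seven to each.

\begin{corollary}[Tree packing]
Under Assumption~\ref{ass:generic}, a network of ranges and bearings is almost surely locally identifiable if and only if its multigraph is sufficient.
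It is almost surely globally identifiable if and only if the multigraph is sufficient and remains so after deleting any one edge.
Both conditions can be tested in deterministic polynomial time.
\end{corollary}

\begin{proof}
Take the union of nine copies of the graphic matroid, with rank function $\varrho$, and the transversal matroid that assigns at most seven incident edges to each vehicle.
By the matroid union theorem and Hall's theorem~\cite{Oxley}, its rank is
\[
\min_{F\subseteq E}\ \bigl(|E\setminus F|+9\varrho(F)+7N_F\bigr),
\]
where $N_F$ is the number of vehicles touched by $F$.
Put $U=9(|V|-1)+7N$.

Given $F$, let $S$ be the untouched vehicles and $P$ the components of $F$ on $V\setminus S$.
The expression is then at least $U-\delta(S,P)$.
Given a split $\Sigma$, taking $F$ to be its noncrossing edges makes the expression at most $U-\delta(\Sigma)$.
Hence the rank is $U-(\delta^\star)_+$, and sufficiency is equivalent to $\delta^\star\le0$.

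Deleting an edge raises by one the deficits of exactly those splits that it crosses.
A nontrivial split of deficit zero has a crossing edge, since $D(\Sigma)>0$.
This gives the global criterion.
The matroid partition algorithm computes the rank in polynomial time.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For generic motions, times, and anchors, the identifiability of a delayed inertial network with range, bearing, and position aiding is decided by its measurement graph.
A vehicle with unknown calibration costs sixteen equations, and each additional rigid group costs nine.
The only correction comes from the rotation about a mean acceleration that three position measurements cannot detect.
Meeting every count gives local identifiability almost surely, and exceeding every nontrivial count gives global identifiability almost surely, with no bound on the size of the biases.

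The theorem concerns exact data and says nothing about conditioning.
It does not cover orientation or velocity measurements, unknown lever arms, repeated use of one anchor, or special schedules in a general network.
We also leave open an efficient deterministic evaluation of $\delta^\star$ when position measurements are present.

\begin{thebibliography}{99}

\bibitem{Kelly} J.~Kelly, ``On the identifiability of aided inertial navigation under measurement delays: A geometric approach,'' arXiv:2606.29123, 2026.

\bibitem{KKG} J.~Kelly, P.~T.~Kyaw, and M.~Giamou, ``Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays,'' arXiv:2607.03699, 2026.

\bibitem{KellySWF} J.~Kelly, ``A sliding window filter on the Galilean group for consistent aided inertial navigation with unknown measurement delays,'' arXiv:2608.29514, 2026.

\bibitem{Aspnes} J.~Aspnes et al., ``A theory of network localization,'' \emph{IEEE Trans. Mobile Comput.}, vol.~5, 2006.

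\bibitem{Wen} R.~Wen, E.~Schoof, and A.~Chapman, ``Clock rigidity and joint position-clock estimation in ultra-wideband sensor networks,'' arXiv:2106.02199, 2021.

\bibitem{Cros} C.~Cros et al., ``Pseudorange rigidity and solvability of cooperative GNSS positioning,'' arXiv:2401.05025, 2024.

\bibitem{Trawny} N.~Trawny, X.~S.~Zhou, K.~Zhou, and S.~I.~Roumeliotis, ``Interrobot transformations in 3-D,'' \emph{IEEE Trans. Robot.}, vol.~26, 2010.

\bibitem{Jiang} B.~Jiang, B.~D.~O.~Anderson, and H.~Hmam, ``3D mobile localization using distance-only measurements,'' arXiv:1711.00793, 2017.

\bibitem{Tay} T.-S.~Tay, ``Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space,'' \emph{J. Combin. Theory Ser. B}, vol.~36, 1984.

\bibitem{Whiteley} W.~Whiteley, ``The union of matroids and the rigidity of frameworks,'' \emph{SIAM J. Discrete Math.}, vol.~1, 1988.

\bibitem{CJW} R.~Connelly, T.~Jord\'an, and W.~Whiteley, ``Generic global rigidity of body--bar frameworks,'' \emph{J. Combin. Theory Ser. B}, vol.~103, 2013.

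\bibitem{JJV} B.~Jackson, T.~Jord\'an, and S.~Vill\'anyi, ``Rank contributions of vertices in rigidity matroids of clique covered graphs,'' arXiv:2607.26266, 2026.

\bibitem{Graver} ``A proof of Graver's maximality conjecture,'' arXiv:2612.32313, 2026.

\bibitem{Hendrickson} B.~Hendrickson, ``Conditions for unique graph realizations,'' \emph{SIAM J. Comput.}, vol.~21, 1992.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{NW} C.~St.~J.~A.~Nash-Williams, ``Decomposition of finite graphs into forests,'' \emph{J. London Math. Soc.}, vol.~39, 1964.

\bibitem{Bogachev} V.~I.~Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.

\end{thebibliography}

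\end{document}
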